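# On the number of local minima of sums of pseudoconvex fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sums of \(m\) ratios in \(n\) variables. Each ratio is a quadratic function divided by the square of an affine function, and is pseudoconvex where that affine function is positive. We ask how many strict local minima the sum can have on the common domain. For two ratios the answer is exactly \(n+1\). In general, setting \(r=\min\{n,m-1\}\), the answer is \(\binom{n+m-1}{n}\) if and only if \(r\le 1\). For \(r\ge2\) it exceeds this number by a factor between \(c^r\) and \(4^r\), where \(c>1\) is an absolute constant.

**KeyWords** Pseudoconvexity, sum of ratios, local minima, transportation problem.

**2020 Mathematics Subject Classification** 90C32, 90C26, 26B25

## 1 Introduction

Pseudoconvexity matters in fractional programming because it excludes local minima which are not global. Carosi and Martein [4] characterized this property for a quadratic function divided by the square of an affine function, and gave multi-ratio programs as one of their motivations. However, pseudoconvexity is not preserved by addition. It is therefore natural to ask how much of its benefit survives: how many local minima can a sum of \(m\) such pseudoconvex ratios in \(n\) variables have?

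Sum-of-ratios problems are known to be multiextremal and computationally hard [8, 16]. The closest counting results concern triangulation in computer vision, whose least-squares objective is a sum of pseudoconvex ratios of our type with \(n=3\) [13]. Hartley and Sturm [9] reduced the case of two views to an equation of degree six and exhibited three local minima. Maxim, Rodriguez and Wang [11] proved that for \(m\) generic views there are \(\frac92m^3-\frac{21}2m^2+8m-4\) complex critical points. We know of no earlier matching upper and lower bounds on the number of local minima for general \(n\) and \(m\).

Let \(M(n,m)\) be the largest possible number of strict local minima on the set where all the affine functions are positive, and set

\[ B=\binom{n+m-1}{n},\qquad r=\min\{n,m-1\}. \]

We prove that \(M(n,m)=B\) when \(r\le1\), and that there is an absolute constant \(c>1\) such that

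\[ c^{\,r}B\le M(n,m)\le 4^{\,r}B\qquad\text{when } r\ge2 . \]

The same numbers occur in the study of Gaussian mixtures. A mixture of two Gaussians has at most \(n+1\) modes [14], and Sturmfels conjectured the value \(B\) for \(m\) components (see [1]). From [1] we borrow two ideas: placing extrema near the vertices of an arrangement, and removing degeneracy by a linear perturbation. Our arrangements are the tropical ones of Develin and Sturmfels [7], described here through the transportation problem. The limiting argument is Viro's patchworking, in the form used in [15].

Section 2 states the problem and section 3 gives the upper bounds. In section 4 we construct sums with \(B\) local minima, which settles the case \(r\le1\). In section 5 the construction is refined to gain the factor \(c^r\). A procedure for two ratios and an example are given in section 6. Section 7 deals with special cases, including triangulation.

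## 2 Statement of the problem

Let \(n,m\ge1\) and consider the function

\[ F(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac{Q_i(x)}{\ell_i(x)^2},\tag{1} \]

on the nonempty set \(S=\{x\in\mathbb R^n:\ell_i(x)>0,\ i=1,\dots,m\}\). Here \(Q_i\) is a polynomial of degree at most two and \(\ell_i\) is affine, possibly constant. We define \(M(n,m)\) as the supremum of the number of strict local minima of \(F\) in \(S\), taken over all data such that each \(f_i\) is pseudoconvex on \(\{x:\ell_i(x)>0\}\).

A differentiable function \(f\) is pseudoconvex on an open convex set if \(f(x')<f(x)\) implies \(\nabla f(x)^T(x'-x)<0\). We also use the following terminology:

- a *nondegenerate minimum* is a critical point with positive definite Hessian;
- \(\mathrm{Wr}\) denotes the Wronskian;
- \(t_+=\max\{t,0\}\).

By the implicit function theorem, a nondegenerate minimum persists under perturbations which are small in the \(C^2\) norm near it.

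Let \(\hat Q\) and \(\hat\ell\) be the quadratic and linear forms in \(Y=(Y_0,\dots,Y_n)\) with \(\hat Q(1,x)=Q(x)\) and \(\hat\ell(1,x)=\ell(x)\). The Charnes-Cooper transformation [5] can be written as

\[ Y=(1,x)/\ell(x).\tag{2} \]

It is a diffeomorphism of \(\{\ell>0\}\) onto \(\{\hat\ell=1,\ Y_0>0\}\), it maps segments onto segments, and it turns \(Q/\ell^2\) into \(\hat Q\). This gives the sufficient condition from [4] that we need.

**Remark 2.1** If \(\hat Q\) is convex on the hyperplane \(\hat\ell=1\), then \(Q/\ell^2\) is pseudoconvex on \(\{\ell>0\}\). In particular this holds if \(Q\ge0\) on \(\mathbb R^n\).

**Lemma 2.1** *If a function (1) has at least \(N\) strict local minima, then there is a function (1) with the same \(n,m\) and with \(\ell_m\equiv1\) which has at least \(N\) nondegenerate minima.*

**Proof.** Apply (2) with \(\ell=\ell_m\). On the hyperplane \(\hat\ell_m=1\) the function becomes \(\hat Q_m+\sum_{i<m}\hat Q_i/\hat\ell_i^2\). Dropping the condition \(Y_0>0\) only enlarges the domain, so we may assume \(\ell_m\equiv1\).

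Choose disjoint closed balls around the \(N\) minima, such that \(F\) is larger on each boundary than at the centre. By Sard's theorem there are arbitrarily small vectors \(v\) for which every critical point of \(F(x)+v^Tx\) has a nonsingular Hessian. For small \(v\) this function has a local minimum inside each ball, and \(v^Tx\) can be absorbed into \(Q_m\). ■

## 3 Upper bounds on the number of local minima

The results of this section do not require pseudoconvexity.

A rational function of degree \(d\) may have \(2d-2\) critical points. The next lemma halves this number on a suitable interval. It is a form of the shape preserving property of totally positive bases (compare [3]), and we include a short proof.

**Lemma 3.1** *Let \(0<a<b\) and let \(P,D\) be real polynomials of degree at most \(d\). Assume that each root of \(D\) is either purely imaginary, or real and outside \([a,b]\). If \(P/D\) is not constant, it has at most \(d-1\) critical points in \((a,b)\).*

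**Proof.** Substitute \(t=(a+bs)/(1+s)\), \(s>0\), and multiply \(P\) and \(D\) by \((1+s)^d\). Up to a constant, the new denominator \(\tilde D\) is a product of factors

\[ 1+s,\qquad (a-\rho)+(b-\rho)s,\qquad (a+bs)^2+\mu(1+s)^2, \]

with \(\rho\notin[a,b]\) and \(\mu>0\). Hence we may assume \(\tilde D=\sum_{j=0}^d d_js^j\) with all \(d_j\ge0\) and \(d_0>0\).

Set \(\phi_k=s^{d-k+1}/\tilde D\) for \(k=1,\dots,d\). Since \(d_0\ne0\), the ratio is a linear combination of \(1,\phi_1,\dots,\phi_d\). For each \(k\),

\[ \mathrm{Wr}(\phi_1',\dots,\phi_k')=\mathrm{Wr}(1,\phi_1,\dots,\phi_k)=\pm\tilde D^{-k-1}\sum_{j=0}^{d-k}d_j\,\mathrm{Wr}(s^j,s^{d-k+1},\dots,s^d). \]

The Wronskian of monomials with increasing exponents is a positive Vandermonde determinant times a power of \(s\). So none of the above expressions vanishes on \((0,\infty)\).

If all the initial Wronskians of \(d\) smooth functions are nonzero on an interval, every nontrivial linear combination of them has at most \(d-1\) zeros there [10, Chapter XI]. We apply this to \(\phi_1',\dots,\phi_d'\). ■

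For two ratios we use a denominator as a parameter, as is done for linear ratios in [2].

**Theorem 3.1** *The function (1) has at most \(m\) strict local minima if \(n=1\), and at most \(n+1\) if \(m=2\).*

**Proof.** By Lemma 2.1, assume that \(\ell_m\equiv1\) and consider \(N\ge1\) nondegenerate minima. A differentiable function with \(N\) strict local minima in an interval has at least \(2N-1\) critical points there.

Let \(n=1\). Choose \([a,b]\subset S\) containing the minima in its interior, and translate so that \(a>0\). Lemma 3.1 with \(D=\prod\ell_i^2\) and \(d=2m\) gives \(N\le m\).

Let \(m=2\) and \(n\ge2\). If \(\ell_1\) is constant, \(F\) is quadratic and \(N=1\). Otherwise choose affine coordinates \((t,z)\in\mathbb R\times\mathbb R^{n-1}\) with \(t=\ell_1\). Then

\[ t^2F=z^TA(t)z+2v(t)^Tz+\sigma(t),\qquad A(t)=A_1+t^2A_2,\tag{3} \]

where \(A_1,A_2\) are symmetric, \(\deg v\le3\) and \(\deg\sigma\le4\). Since \(A\) is affine in \(t^2\), the set

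\[ I=\{t>0: A(t)\text{ is positive definite}\} \]

is an open interval. At a nondegenerate minimum we have \(t\in I\) and \(z=z(t)=-A(t)^{-1}v(t)\). The \(N\) minima therefore give \(N\) distinct strict local minima in \(I\) of

\[ g(t)=F(t,z(t))=\frac{\sigma\det A-v^T(\operatorname{adj}A)\,v}{t^2\det A}.\tag{4} \]

The numerator and the denominator have degree at most \(2n+2\). For \(t_0\in I\),

\[ \det A(t)=\det A(t_0)\prod_j\bigl(1+(t^2-t_0^2)\lambda_j\bigr), \]

where the \(\lambda_j\) are the eigenvalues of the symmetric matrix \(A(t_0)^{-1/2}A_2A(t_0)^{-1/2}\). Thus each root of the denominator has a real square, and no root lies in \(I\). Lemma 3.1, applied to a compact subinterval of \(I\) containing the minima in its interior, gives \(2N-1\le2n+1\). ■

**Theorem 3.2** *The function (1) has at most \(4^rB\) strict local minima.*

**Proof.** By Lemma 2.1 it suffices to count nondegenerate minima when \(\ell_m\equiv1\). Set \(k=m-1\), and choose coordinates in which \(\ell_1,\dots,\ell_k\) depend only on \(x_1,\dots,x_r\). Each nondegenerate minimum gives an isolated solution \((x,u)\in\mathbb C^n\times\mathbb C^k\) of

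\[ u_i\ell_i=1\quad(i\le k),\qquad \partial_jQ_m+\sum_{i\le k}\bigl(u_i^2\,\partial_jQ_i-2u_i^3Q_i\,\partial_j\ell_i\bigr)=0\quad(j\le n). \]

The first \(k\) equations have degrees at most \((1,1)\) in \((x,u)\). The others have degrees at most \((2,3)\) for \(j\le r\), and at most \((1,2)\) for \(j>r\). By the multihomogeneous Bézout theorem [12], the number of isolated solutions is at most the coefficient of \(\alpha^n\beta^k\) in

\[ (\alpha+\beta)^k(2\alpha+3\beta)^r(\alpha+2\beta)^{n-r}. \]

Replacing \(2\alpha+3\beta\) by \(2(\alpha+2\beta)\) and using Vandermonde's identity, we bound this coefficient by

\[ 2^r\sum_{j=0}^r2^j\binom nj\binom kj\le4^r\binom{n+k}n=4^rB. \qquad ■ \]

## 4 Sums of ratios associated with a transportation problem

Let \(\Gamma\) be the complete bipartite graph whose sides are the *rows* \(i=1,\dots,m\) and the *columns* \(j=0,\dots,n\). Assign a profit \(\omega_{ij}\in\mathbb R\) to each edge.

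A *potential* is a function \(\pi\) on the nodes such that \(\pi(i)+\pi(j)\ge\omega_{ij}\) for every row \(i\) and column \(j\). An edge is *tight* if equality holds. A *cell* is a connected spanning subgraph \(T\) which consists of all the tight edges of some potential. That potential is unique if we require it to vanish at column \(0\).

Let \(\Pi\) be the set of nonnegative functions \(a\) on the nodes with sum \(1\) on each side. It is a product of two simplices, and we give it the uniform probability \(\mathbb P\). A *flow with marginals* \(a\) is a nonnegative function on the edges whose sum at each node is given by \(a\). It is *optimal* if it has the largest total profit among such flows. For a subgraph \(T\), let \(\Pi_T\subset\Pi\) be the set of marginals of flows supported on \(T\).

We use two standard facts.

**a)** Outside finitely many hyperplanes, every flow with marginals \(a\) has connected spanning support, because each component of the support has equal mass on its two sides. By linear programming duality, such a point \(a\) lies in \(\Pi_T\) for exactly one cell \(T=T(a)\), and this cell contains the support of every optimal flow.

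**b)** For every spanning tree \(T\), the set \(\Pi_T\) is a simplex with \(\mathbb P(\Pi_T)=1/B\) [6, Section 6.2].

Assign positive numbers \(w_{ij}\) (the *weights*) and \(\gamma_{ij}\) to the edges. For \(R>1\) define

\[ f_i(x)=\frac{\sum_jw_{ij}z_{ij}^2}{\bigl(\sum_jw_{ij}z_{ij}\bigr)^2},\qquad z_{ij}=\gamma_{ij}R^{\omega_{ij}}x_j,\qquad x_0=1.\tag{5} \]

These ratios are pseudoconvex by Remark 2.1, and \(S\) contains the positive orthant. With each cell \(T\) we associate the following function on the positive orthant:

\[ \Phi_T(\xi)=\sum_{i=1}^m\frac{\sum_{j:\,ij\in T}w_{ij}(\gamma_{ij}\xi_j)^2}{\bigl(\sum_{j:\,ij\in T}w_{ij}\gamma_{ij}\xi_j\bigr)^2},\qquad \xi_0=1. \]

**Lemma 4.1** *If each \(\Phi_T\) has at least \(N_T\) nondegenerate minima, then for large \(R\) the sum \(F\) of the ratios (5) has at least \(\sum_TN_T\) nondegenerate minima.*

**Proof.** Let \(\pi\) be the normalized potential of \(T\), and substitute \(x_j=R^{-\pi(j)}\xi_j\). Dividing all the \(z_{ij}\) of row \(i\) by \(R^{\pi(i)}\) does not change \(f_i\). It replaces \(z_{ij}\) by

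\[ \gamma_{ij}R^{\omega_{ij}-\pi(i)-\pi(j)}\xi_j . \]

The exponent is zero on \(T\) and negative elsewhere. Hence, as \(R\to\infty\), \(F\) converges to \(\Phi_T\) in \(C^2\) on compact subsets of the positive orthant. So \(F\) has \(N_T\) nondegenerate minima along which \(\log_Rx_j\to-\pi(j)\).

Distinct cells have distinct column potentials, since \(\pi(i)=\max_j(\omega_{ij}-\pi(j))\). The minima obtained from distinct cells are therefore distinct for large \(R\). ■

For positive weights \(w_j\) with sum \(W\), Lagrange's identity gives

\[ \frac{\sum w_jz_j^2}{(\sum w_jz_j)^2}=\frac1W+\frac{\sum_{j<k}w_jw_k(z_j-z_k)^2}{W(\sum w_jz_j)^2}.\tag{6} \]

If one of the \(z_j\) is fixed at a positive value, this function of the others has a nondegenerate minimum, of value \(1/W\), where all the \(z_j\) are equal.

In each row of a cell \(T\) choose a *reference edge* \(ij_i\in T\). For the other edges of \(T\) set

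\[ y_{ij}=\frac{\gamma_{ij}\xi_j}{\gamma_{ij_i}\xi_{j_i}}.\tag{7} \]

The \(i\)-th term of \(\Phi_T\) depends only on the variables (7) of row \(i\). The map \(\log\xi\mapsto\log y\) is affine, and it is injective because \(T\) is connected.

**Theorem 4.1** *For all \(n,m\ge1\) there is a sum of ratios (5) with at least \(B\) nondegenerate minima.*

**Proof.** The alternating sum of the profits along a cycle of tight edges is zero. Choose the profits linearly independent over \(\mathbb Q\). Then every cell is a tree, and by a) and b) there are \(B\) cells.

A spanning tree has \(m+n\) edges, so there are \(n\) variables (7), and they are coordinates on the positive orthant. In these coordinates \(\Phi_T\) is a sum of functions (6) of disjoint groups of variables. It therefore has a nondegenerate minimum, and Lemma 4.1 applies. ■

Together with Theorems 3.1 and 3.2, this gives the exact values for \(r\le1\).

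**Corollary 4.1** *\(M(n,1)=1\), \(M(n,2)=n+1\) and \(M(1,m)=m\).*

## 5 Local minima generated by hexagons

Assume now \(r\ge2\). We shall choose profits for which the cells contain cycles of length six. Such a cycle takes the place of three trees, but it can carry four minima. This resembles Duistermaat's mixture of three Gaussians with four modes, described in [1].

**Lemma 5.1** *Let \(\theta=(9/64)^{1/3}\). The function \(\sum_{s=1}^3(y_s-1)^2\) has at least four nondegenerate minima on the surface \(y_1y_2y_3=\theta^3\), \(y>0\).*

**Proof.** In the variables \(\log y_s\) the surface is a plane, with tangent space \(v_1+v_2+v_3=0\). The first and second derivatives of \((y-1)^2\) with respect to \(\log y\) are \(2y(y-1)\) and \(2y(2y-1)\).

The point \((\theta,\theta,\theta)\) is a nondegenerate minimum, since \(\theta>\frac12\). At \((\frac14,\frac34,\frac34)\) the three first derivatives coincide, and the Hessian on the tangent space is

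\[ -\tfrac14(v_2+v_3)^2+\tfrac34(v_2^2+v_3^2)\ge\tfrac14(v_2^2+v_3^2). \]

Permuting the coordinates gives two more minima. ■

Call the sides of \(\Gamma\) \(U\) and \(V\), with \(p=|U|\le q=|V|\). Then \(p=r+1\ge3\).

Fix an integer \(L\ge0\). A *block* consists of nodes \(u_1,u_2,u_3\in U\), with indices taken modulo 3, and of nodes \(v_{s,k}\in V\) for \(s=1,2,3\) and integers \(|k|\le L\). If \(U\) is the set of rows and \(L\ge1\), the block also contains three nodes \(v_s^*\in V\). Thus a block has \(K\le6L+6\) nodes in \(V\).

Choose \(G\) disjoint blocks. Set \(\Lambda_1=\Lambda_2=4L+2\) and \(\Lambda_3=2L+1\), and let \(\kappa\) be a large parameter. In each block define the following *special* edges.

| edge | profit \(\omega\) | weight \(w\) | \(\gamma\) |
|---|---|---|---|
| heavy edge \(u_sv_{s,k}\) | \(\Lambda_s+k\) | \(\kappa\) | \(1\) |
| light edge \(u_{s+1}v_{s,k}\) | \(\Lambda_{s+1}-k\) | \(1\) | \(\theta\) |
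| \(u_sv_s^*\), if present | \(\Lambda_s+L+1\) | \(\kappa^2\) | \(1\) |

All other edges of \(\Gamma\) are called *ordinary* and have \(w=\gamma=1\). Their profits lie in \((0,1/(p+q))\) and, together with \(1\), are linearly independent over \(\mathbb Q\).

A *hexagon* is a cycle

\[ u_1,\ v_{1,k_1},\ u_2,\ v_{2,k_2},\ u_3,\ v_{3,k_3}\qquad\text{with } k_1+k_2+k_3=0 \]

in a block. Its edges are alternately heavy and light. Each block has \(3L^2+3L+1\) hexagons. Let \(h(T)\) be the number of hexagons contained in a cell \(T\).

**Lemma 5.2** *All the cycles of a cell \(T\) are hexagons, with at most one in each block. Moreover \(\mathbb P(\Pi_T)=3^{h(T)}/B\).*

**Proof.** The alternating sum of the profits along a cycle of \(T\) vanishes, so the cycle has no ordinary edge. It therefore lies in one block, avoids the nodes \(v_s^*\), and has length four or six.

A cycle of length four passes through \(v_{s,k}\) and \(v_{s,k'}\) for some \(k\ne k'\). Its alternating sum is \(\pm2(k-k')\), so it cannot occur. A cycle of length six has alternating sum \(\pm2(k_1+k_2+k_3)\), so it is a hexagon. The union of two hexagons of one block contains a cycle of length four, which proves the first assertion.

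Two flows on \(T\) with the same marginals differ by alternating changes along the hexagons. Hence each \(a\in\Pi_T\) has exactly one flow on \(T\) which vanishes on some heavy edge of every hexagon. For almost all \(a\), by a), it vanishes on only one edge of each hexagon. Up to null sets, \(\Pi_T\) is thus the disjoint union of the simplices of the \(3^{h(T)}\) trees obtained by deleting one heavy edge from each hexagon. Now apply b). ■

**Lemma 5.3** *For large \(\kappa\), each \(\Phi_T\) has at least \(4^{h(T)}\) nondegenerate minima.*

**Proof.** The cells do not depend on \(\kappa\). Fix a hexagon of \(T\), and let \(W_1,W_2,W_3\) be the total weights of the edges of \(T\) at its three rows. We first show that

\[ W_s\to\infty,\qquad W_s/W_1\to1\qquad(\kappa\to\infty).\tag{8} \]

If \(V\) is the set of rows, or if \(L=0\), then \(W_s=\kappa+O(1)\). In the remaining case let \(\pi\) be the potential of \(T\). Since \(u_sv_{s,k_s}\) is tight, we have \(\pi(v_s^*)\ge\pi(v_{s,k_s})+1\). All profits are positive, so \(\pi(u)+\pi(v_s^*)>1\) for every \(u\in U\). No ordinary edge at \(v_s^*\) is therefore tight, and \(u_sv_s^*\in T\) by connectedness. Hence \(W_s=\kappa^2+O(\kappa)\), and (8) holds.

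In each row of a hexagon, take the heavy edge of that hexagon as the reference edge. There are \(n+h(T)\) variables (7). Those of the three light edges of a hexagon satisfy \(y_1y_2y_3=\theta^3\). By injectivity and a dimension count, these \(h(T)\) equations describe the whole image of \(\xi\mapsto y\).

Consequently \(\Phi_T\) is a sum of functions of independent groups of variables: one for each hexagon, and one for each row lying on no hexagon. A function of the second kind has a nondegenerate minimum by (6), or has no variables. It remains to find four minima for each hexagon.

Consider a row of the hexagon, with total weight \(W\), and fix the variable \(y\) of its light hexagon edge. The two hexagon edges contribute \(\kappa+y^2\) to \(\sum w_jz_j^2\) and \(\kappa+y\) to \(\sum w_jz_j\). They act as a single edge with value \((\kappa+y^2)/(\kappa+y)\) and weight

\[ \frac{(\kappa+y)^2}{\kappa+y^2}=\kappa+1-\psi(y),\qquad \psi(y)=\frac{\kappa(y-1)^2}{\kappa+y^2}. \]

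By (6), the minimum over the other variables of the row is nondegenerate and equals \(1/(W-\psi(y))\). By the Schur complement criterion, it now suffices to find four nondegenerate minima of \(\sum_s1/(W_s-\psi(y_s))\) on \(y_1y_2y_3=\theta^3\). By (8),

\[ W_1^2\sum_{s}\Bigl(\frac1{W_s-\psi(y_s)}-\frac1{W_s}\Bigr)=\sum_s\frac{W_1^2}{W_s^2}\,\frac{\psi(y_s)}{1-\psi(y_s)/W_s}\longrightarrow\sum_s(y_s-1)^2 \]

in \(C^2\) on compact sets. Lemma 5.1 completes the proof. ■

Lemmas 4.1, 5.2 and 5.3 give

\[ \sum_T3^{h(T)}=B,\qquad M(n,m)\ge\sum_T4^{h(T)}=B\;\mathbb E\bigl[(4/3)^{h(T(a))}\bigr].\tag{9} \]

We next estimate how often a given hexagon occurs.

**Lemma 5.4** *Every hexagon \(H\) is contained in some cell, and*

\[ \mathbb P\bigl(H\subset T(a)\bigr)\ge\frac{(p-1)(p-2)}{q(q+1)}\Bigl(1-2\,\frac{K+2}{q+2}\Bigr)_+^{p-2}.\tag{10} \]

**Proof.** Let \(H\) have indices \(k_1,k_2,k_3\). Define \(\rho_1,\rho_2,\rho_3\) by \(\rho_3=-\Lambda_3\) and \(\rho_s-\rho_{s+1}=2k_s\). On the block of \(H\) set

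\[ \pi(u_s)=\Lambda_s+\rho_s,\qquad \pi(v_{s,k})=\max\{k-\rho_s,\,-k-\rho_{s+1}\},\qquad \pi(v_s^*)=L+1-\rho_s. \]

We have \(\pi(u_3)=0\). Since \(|\rho_s-\rho_3|\le2L\), we have \(\pi\ge1\) at all other nodes of the block. The potential inequalities hold inside the block and \(H\) is tight. Every node of the block in \(V\setminus H\) has exactly one tight edge, which is special.

Extend \(\pi\) by large values outside the block. If the tight graph is disconnected, choose a component, add a constant to its nodes on one side and subtract it on the other, until a new edge becomes tight. Repeating this produces a cell containing \(H\).

To prove (10), write \(a_s=a(u_s)\) and \(b_s=a(v_{s,k_s})\). Let \(\beta\) be the total mass of the nodes of the block in \(V\). Let \(\mu_s\) be the mass of those outside \(H\) whose tight edge ends at \(u_s\). Consider the event

\[ E:\qquad 0<a_1-\mu_1-\tfrac{b_1}2<b_3,\qquad 0<a_2-\mu_2-\tfrac{b_1}2<b_2,\qquad a_3>\beta. \]

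We claim that \(H\subset T(a)\) for almost all \(a\in E\).

Call *partial flow* a nonnegative function on the special edges of the block whose node sums are at most \(a\). Its profit is at most \(\sum\pi(\nu)a(\nu)\), summed over the nodes \(\nu\) of the block. Equality holds exactly when it uses only tight edges and exhausts the mass of every node other than \(u_3\). For \(a\in E\), equality is attained by a partial flow \(\varphi^*\) which is positive on all of \(H\). To obtain it, split \(b_1\) equally between \(u_1\) and \(u_2\), and split \(b_3\) and \(b_2\) so as to fill \(u_1\) and \(u_2\).

Let \(\varphi\) be an optimal flow, and let \(\omega^0\) be obtained from \(\omega\) by setting the ordinary profits to zero. Then \(\varphi\) is also optimal for \(\omega^0\). Otherwise some cycle would improve its \(\omega^0\)-profit at a rate of at least \(1\), by integrality. Having at most \(p+q\) edges, this cycle would also improve the \(\omega\)-profit.

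The restriction of \(\varphi\) to the special edges of the block is then a partial flow of maximal profit. Otherwise we could replace it by a better one, keep \(\varphi\) on the special edges of the other blocks, and route the remaining mass arbitrarily. Since \(\omega^0\ge0\), the \(\omega^0\)-profit would increase.

This restriction therefore has the same profit as \(\varphi^*\), and the same sums at all nodes other than \(u_3\). The sums at \(u_3\) agree as well, because the totals on the two sides are equal. Replacing the restriction by \(\varphi^*\) gives an optimal flow which is positive on \(H\). The claim follows from a).

Finally we estimate \(\mathbb P(E)\). Fix the masses on \(V\). The first two conditions describe a rectangle of area \(b_2b_3\), on which \(a_1+a_2<\beta\). When \(a_1+a_2+\beta<1\), the joint density of \((a_1,a_2)\) on the event \(a_3>\beta\) is \((p-1)(p-2)(1-a_1-a_2-\beta)^{p-3}\). Hence

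\[ \mathbb P(E)\ge(p-1)(p-2)\,\mathbb E\bigl[b_2b_3(1-2\beta)_+^{p-2}\bigr]. \]

We have \(\mathbb E[b_2b_3]=1/(q(q+1))\). Weighting the uniform distribution by \(b_2b_3\) gives the Dirichlet distribution with parameters \(2,2,1,\dots,1\), under which \(\beta\) has mean \((K+2)/(q+2)\). Since \((1-2\beta)_+^{p-2}\) is convex in \(\beta\), Jensen's inequality yields (10). ■

We can now state the main result.

**Theorem 5.1** *The following hold.*

*i) \(M(n,m)=\binom{n+m-1}{n}\) if and only if \(n=1\) or \(m\le2\).*

*ii) There is an absolute constant \(c>1\) such that, for all \(n\ge2\) and \(m\ge3\),*

\[ c^{\min\{n,m-1\}}\binom{n+m-1}{n}\le M(n,m)\le4^{\min\{n,m-1\}}\binom{n+m-1}{n}. \]

**Proof.** Let \(r\ge2\). Since \(4^h-3^h\ge h\) and every hexagon lies in a cell, (9) gives

\[ M(n,m)\ge B+G(3L^2+3L+1).\tag{11} \]

One block with \(L=0\) always fits into \(\Gamma\), so \(M(n,m)\ge B+1\). With Corollary 4.1, this proves i).

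The upper bound in ii) is Theorem 3.2. For the lower bound, first let \(q\ge50\) and take

\[ L=\lfloor q/(30p)\rfloor,\qquad G=\lceil p/15\rceil . \]

Then \(3G\le p\) and \(K\le q/(5p)+6\), so \(GK\le q/15+2q/5+6\le q\). Thus the blocks fit into \(\Gamma\).

The number \(\tau=(K+2)/(q+2)\) satisfies \(\tau\le1/(5p)+8/q\). Hence \(\tau\le\frac14\) and \(p\tau\le9\). Since \(1-2\tau\ge e^{-3\tau}\) on \([0,\frac14]\), the last factor in (10) is at least \(e^{-27}\). The first factor is at least \(p^2/(9q^2)\). Each block has at least \((L+1)^2\ge q^2/(900p^2)\) hexagons. Summing (10) over all hexagons,

\[ \mathbb E\,h(T(a))\ge\frac p{15}\cdot\frac{e^{-27}}{8100}=\delta p, \]

where \(\delta>0\) is absolute. By (9) and Jensen's inequality, \(M(n,m)\ge(4/3)^{\delta r}B\).

Only finitely many pairs \((n,m)\) have \(q<50\), and each satisfies \(M(n,m)\ge B+1\). A constant \(c>1\) sufficiently close to \(1\) therefore works in all cases. ■

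**Remark 5.1** The theorem determines \(\log(M(n,m)/B)\) up to absolute constant factors. It does not determine \(M(n,m)\) exactly for any pair with \(r\ge2\). The constant \(c\) given by the proof is very close to \(1\), and we have not tried to optimize it.

## 6 An algorithm for the sum of two ratios

For \(m=2\) and \(n\ge2\), the proof of Theorem 3.1 gives a procedure which lists all the nondegenerate minima.

**Step 0.** Apply (2) with \(\ell=\ell_2\). If \(\ell_1\) and \(\ell_2\) are not proportional, go to step 1. Otherwise the transformed function is quadratic: record its minimum point if its Hessian is positive definite, and go to step 3.

**Step 1.** Write the function in the form (3) and find the interval \(I\). If \(I\) is empty, Stop: there is no nondegenerate minimum.

**Step 2.** Compute \(g\) from (4). Record the points \((t,z(t))\) with \(t\in I\), \(g'(t)=0\) and \(g''(t)>0\).

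**Step 3.** For each recorded point with \(Y_0>0\), return \(x=(Y_1,\dots,Y_n)/Y_0\).

**Example 6.1** On the halfplane \(t>0\), consider

\[ F(t,z)=\frac{25(z-t)^2-28t+4}{t^2}+\bigl(25(z-1)^2+4t^2-28t\bigr). \]

The second term is convex. The first is obtained from it by the transformation \((t,z)\mapsto(1/t,z/t)\), so it is pseudoconvex. We find \(I=(0,\infty)\) and

\[ z(t)=\frac{t(t+1)}{t^2+1},\qquad g(t)=-48+\frac{(2t-1)^2(t-1)^2(t-2)^2}{t^2(t^2+1)}. \]

The points \((\frac12,\frac35)\), \((1,1)\) and \((2,\frac65)\) are nondegenerate minima, so the value \(M(2,2)=3\) is attained.

## 7 Special cases

When \(n\) or \(m\) is fixed, \(r\) is bounded, and Theorem 5.1 gives the exact order of growth.

**Corollary 7.1** *For fixed \(m\) we have \(M(n,m)=\Theta(n^{m-1})\). For fixed \(n\) we have \(M(n,m)=\Theta(m^n)\).*

In the plane, the gain over \(B\) has a simple explicit form.

**Corollary 7.2** *Let \(m\ge3\) and \(L=\lfloor(m-3)/6\rfloor\). Then*

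\[ M(2,m)\ge\binom{m+1}2+3L^2+3L+1=\frac7{12}m^2+O(m). \]

*In particular, \(M(2,3)\ge7\).*

**Proof.** Let \(U\) be the set of the three columns. One block needs \(6L+3\le m\) rows, so (11) applies with \(G=1\). ■

Finally we return to triangulation. A pinhole camera with arbitrary calibration is a map \(x\mapsto(\lambda(x),\lambda'(x))/\ell(x)\) on \(\mathbb R^3\), where \(\lambda,\lambda',\ell\) are affine and the determinant of their linear parts is positive. The points in front of the camera are those with \(\ell>0\). If the observed image points are taken as origins, the least-squares reprojection error is

\[ \sum_{i=1}^m\frac{\lambda_i(x)^2+\lambda_i'(x)^2}{\ell_i(x)^2}.\tag{12} \]

The cubic growth found in [11] for complex critical points is already attained, in the worst case, by local minima in front of the cameras.

**Corollary 7.3** *For every \(m\ge3\) there is a nonempty open set of configurations of \(m\) such cameras for which (12) has at least \(\lfloor m/3\rfloor^3\) nondegenerate minima in front of all the cameras.*

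**Proof.** Let \(k=\lfloor m/3\rfloor\). For \(n=1\), identity (6) writes each ratio (5) as a constant plus the square of a linear fractional function. By Theorem 4.1, some sum \(\phi\) of \(k\) such squares has \(k\) nondegenerate minima at points where the denominators are positive.

The function \(\phi(x_1)+\phi(x_2)+\phi(x_3)\) has \(k^3\) nondegenerate minima. After adding \(m-3k\) zero terms with denominator \(1\), it has the form (12) with all \(\lambda_i'=0\). A small perturbation makes the linear parts of each triple \(\lambda_i,\lambda_i',\ell_i\) independent. Changing the sign of \(\lambda_i'\), if necessary, makes their determinant positive. The minima persist under this perturbation and under all sufficiently small further ones. ■
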